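\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\bf Distributing a nonlinear controller\\ can square the optimal $\mathcal{L}_2$ gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

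\begin{document}
\maketitle

\begin{abstract}
We ask how much closed-loop $\mathcal{L}_2$ gain is lost when a state-feedback controller for a nonlinear network may use only $r$ rounds of neighbor-to-neighbor communication per sample. The plants are globally Lipschitz, disturbances enter all states additively, and the performance output dominates the state and the input. For every $\gamma\geq4$ we construct open-loop stable chains, with five states per node, whose optimal centralized gain is at most $\gamma$, while every deterministic distributed controller has gain at least $(\gamma-2)^2/28$. This holds for every $r$ below half the diameter of the chain. The exponent two is sharp. On weighted hyperfinite graph classes of bounded degree, such as grids and bounded-degree planar graphs, centralized gain $\gamma$ implies that a periodic local feedback attains $(1+\varepsilon)\gamma^2$, with $r$ independent of the network size. If the common phase of this feedback is drawn at random, it attains $(1+\varepsilon)\gamma$ in mean square against every disturbance chosen independently of the phase.
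\end{abstract}

\section{Introduction}
Neural System Level Synthesis (Neur-SLS) describes the stabilizing policies of a stable nonlinear plant through an operator that maps reconstructed disturbances to inputs~\cite{neursls}. Saccani, Massai, Furieri and Ferrari-Trecate~\cite{source} realize this operator as a network of gain-bounded neural sub-operators, so that a distributed controller can be trained to improve performance without endangering stability. Later work uses graph neural networks~\cite{cao}, reduces the conservatism of the gain certificate and treats plug-and-play operations~\cite{pnp}. These results enlarge the set of distributed policies that one can search. They do not say how good the best distributed policy is. In particular, can a rich enough architecture with fast enough communication recover centralized performance?

For linear systems the answer is reassuring. Optimal controllers of spatially invariant plants are spatially localized~\cite{bpd}. On graphs of subexponential growth, the loss of a truncated linear-quadratic regulator is exponentially small in the communication range~\cite{shin}; see also~\cite{zhou}. The nonlinear case is raised in~\cite[Rem.~3.11]{shin}, and decay of sensitivity around the zero solution is studied in~\cite{gruene} for decoupled nonlinear dynamics with quadratic cost. One might expect that, at least for stable plants with short memory, distant measurements are of little use.

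We study this question for the closed-loop $\mathcal{L}_2$ gain, which measures disturbance rejection and, through the small-gain theorem, tolerance to model mismatch. For this criterion the expectation is false, and we determine the order of the loss.

\subsubsection*{Contributions}
We consider globally Lipschitz networks under state feedback, with additive disturbances and a performance output that dominates the state and the input. First, we exhibit finite-memory networks with centralized gain at most $\gamma$ on which every deterministic distributed controller has gain of order at least $\gamma^2$, unless messages cross about half of the network in each sample. The bound allows unlimited memory and message size, so no choice of parametrization can avoid it. Second, we prove that on weighted hyperfinite classes of bounded degree the gain $(1+\varepsilon)\gamma^2$ is always attainable with a number of rounds that does not depend on the size. The controller is periodic, and only disturbances that arrive in a short window of each period are charged the squared gain. Consequently the loss disappears in mean square when the phase is random, and it disappears deterministically for linear dynamics with convex cost.

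Several ingredients are borrowed. The lower bound embeds the game of Clauser, Horne, Shimony and Holt~\cite{chsh} in the dynamics; coordination limits of this kind were used in distributed control in~\cite{ab}. Geometrically growing adversaries, and the use of randomness against oblivious ones, are standard in competitive analysis~\cite{online}. The upper bound uses the dynamic programming of $\mathcal{H}_\infty$ games~\cite{basar}, an averaging step in the spirit of Baker's shifting~\cite{baker}, and a local form of metric sparsification~\cite{ctwy,bnsww,hkno}.

\section*{Notation}
The Euclidean norm is $|\cdot|$. For a sequence $\mathbf{v}=(v_0,v_1,\dots)$ we set $\|\mathbf{v}\|^2=\sum_t|v_t|^2$, and write $\mathbf{v}\in l_2$ if this is finite. We let $(y)_+=\max\{y,0\}$ and $\sgn 0=1$. Graphs $\cG=(\cV,\mathcal{E})$ are finite, undirected and connected, with distance $\dist$, closed balls $\cB(i,r)$ and neighborhoods $\cN_i=\cB(i,1)$. For a stacked vector $y=\mathrm{col}_{i\in\cV}(y^{[i]})$, $\supp y$ is the set of nodes with $y^{[i]}\neq0$. A map between stacked vectors is \emph{$r$-hop} if its $i$-th block depends only on the blocks in $\cB(i,r)$. For weights $\mu:\cV\to[0,\infty)$ and $F\subseteq\cV$, $\mu(F)=\sum_{i\in F}\mu(i)$.

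\section{Preliminaries}
\subsection{Distributed nonlinear systems}
A \emph{network} on $\cG$ consists of finite-dimensional subsystems
\begin{equation}\label{eq:plant}
x_t^{[i]}=f^{[i]}\big(x_{t-1}^{[\cN_i]},u_{t-1}^{[i]}\big)+w_t^{[i]}\quad(t\geq1),\qquad x_0^{[i]}=w_0^{[i]},
\end{equation}
as in~\cite{source}, together with performance outputs $z_t^{[i]}=h^{[i]}(x_t^{[\cN_i]},u_t^{[i]})$. We write $f$ and $h$ for the stacked maps.

\begin{Assumption}\label{ass:plant}
The maps $f$ and $h$ are $L$-Lipschitz and vanish at the origin, and $|h(x,u)|^2\geq|x|^2+|u|^2$ for all $x,u$.
\end{Assumption}

The stage cost $|h|^2$ need not be convex, and the plant need not be stable.

Since $w_t=x_t-f(x_{t-1},u_{t-1})$ can be reconstructed, causal state-feedback policies correspond to causal operators $\bu=\bR(\bw)$~\cite{neursls}. We call any such operator a \emph{controller}; it is deterministic and need not be continuous. It has \emph{speed} $r\geq1$ if $u_t^{[i]}$ depends only on
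\begin{equation}\label{eq:speed}
\big\{w_k^{[j]}:\ k\leq t,\ \dist(i,j)\leq r(t-k+1)\big\}.
\end{equation}

\begin{rem}\label{rem:speed}
Every policy that uses $r$ rounds of neighbor-to-neighbor messages per sample has speed $r$. Under such a policy, $u_t^{[i]}$ depends only on the states $x_k^{[j]}$ with indices as in~\eqref{eq:speed}. Induction on~\eqref{eq:plant} then shows that $x_t^{[i]}$ depends only on the $w_k^{[j]}$ with $\dist(i,j)\leq r(t-k)$, and~\eqref{eq:speed} follows. This covers time-varying $r$-hop state feedback. It also covers the architectures of~\cite{source,pnp} whenever they are run with a bounded number of exchanges per sample.
\end{rem}

\subsection{Problem formulation}
The \emph{gain} of a controller is the infimum of the numbers $\gamma$ with $\|\bz\|\leq\gamma\|\bw\|$ for all $\bw\in l_2$. Let $\gamma_{\mathrm c}$ be the infimum of the gain over all controllers, and $\gamma_r$ the infimum over those of speed $r$. We compare the two uniformly over a class $\fG$ of graphs.

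\begin{Assumption}\label{ass:graph}
The graphs in $\fG$ have uniformly bounded degree, and $\fG$ is \emph{weighted hyperfinite}: for every $\eta>0$ there is $D$ such that, for every $\cG\in\fG$ and all weights $\mu$, deleting some set $Y$ with $\mu(Y)\leq\eta\mu(\cV)$ leaves components with at most $D$ nodes.
\end{Assumption}

Paths and grids of fixed dimension satisfy the assumption: delete equally spaced hyperplanes, using the cheapest offset. So do planar graphs of bounded degree. The condition is equivalent to Yu's property~A; see~\cite{elek}.

The quantity we wish to determine is
\begin{equation}\label{eq:price}
\Gamma_\fG(\gamma)=\sup_{L\geq1}\ \inf_{r\geq1}\ \sup\ \gamma_r,
\end{equation}
where the inner supremum runs over the networks on graphs of $\fG$ that satisfy Assumption~\ref{ass:plant} with constant $L$ and have $\gamma_{\mathrm c}\leq\gamma$. The designer may thus choose any speed in view of $\fG$, $L$ and $\gamma$, but not in view of the particular network. If fast local communication could replace centralization, we would have $\Gamma_\fG(\gamma)\leq\gamma$.

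\section{Main result: a square law for the distributed gain}
We first state the obstruction, then a controller that matches it, and finally the resulting bounds on~\eqref{eq:price}.

\subsection{A loss that faster communication does not remove}
\begin{theorem}\label{thm:lower}
Let $\gamma\geq4$, let $n\geq2$ be an integer, and let $\cG$ have diameter at least $2n$. There is a network on $\cG$ with five states and one input per node, piecewise linear $f$ and $z=(x,u)$, which satisfies Assumption~\ref{ass:plant} with $L=\gamma$ and has the following properties.
\begin{enumerate}[(a)]
\item The state $x_t$ is a Lipschitz function of the inputs and disturbances at times $t-3,\dots,t$, and the controller $\bu=0$ has gain at most $(\gamma+2)^2/4$.
\item Some centralized controller has gain at most $\gamma$.
\item Every controller of speed $r<n$ has gain at least $(\gamma-2)^2/28$.
\end{enumerate}
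\end{theorem}

The network is constructed in Section~\ref{sec:example}. By (a), it is an $\mathcal{L}_2$-stable plant of the kind considered in~\cite{source}. For large $\gamma$, centralized control improves on the open loop by a factor of order $\gamma$, whereas control at speed $r<n$ improves on it by a factor of at most $7+o(1)$. The stability margins differ in the same way.

\begin{cor}\label{cor:robust}
In the network of Theorem~\ref{thm:lower}, let $\bw=\mathbf{\Delta}(\bx)+\mathbf{e}$, where the model mismatch $\mathbf{\Delta}$ is a strictly causal operator, possibly time-varying and discontinuous, with $\|\mathbf{\Delta}(\bx)\|\leq\delta\|\bx\|$ on $l_2$. If $\delta<1/\gamma$, the centralized controller gives $\bz\in l_2$ for all such $\mathbf{\Delta}$ and all $\mathbf{e}\in l_2$. If $\delta=28/(\gamma-2)^2$, then for every controller of speed $r<n$ there are such a $\mathbf{\Delta}$ and a finitely supported $\mathbf{e}$ for which $\bx\notin l_2$.
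\end{cor}

\subsection{A matching periodic controller}
In the example, a decision taken without distant information remains binding for a long time. The remedy is to give up all earlier commitments periodically, by treating the current state as a new disturbance. The next proposition bounds the cost of doing so at a prescribed time $T$.

Suppose that $\gamma_{\mathrm c}\leq\gamma$ with $\gamma\geq1$, and fix $\delta\in(0,1)$. Put
\begin{equation}\label{eq:const}
P=(1+\delta)^2\gamma^2,\qquad S=\lceil P^2/\delta^2\rceil .
\end{equation}
For an integer $T>S$, let $M=T-S$, and set $P_k=P$ for $0\leq k\leq M$ and $P_k=P^2$ for $M<k\leq T$.

\begin{prop}\label{prop:restart}
Let Assumption~\ref{ass:plant} hold. For every starting time $k\in\{0,\dots,T\}$ there is a causal centralized strategy such that, for all $x_k$ and all disturbances,
\begin{equation}\label{eq:restart}
J_k:=\sum_{t=k}^{T-1}|z_t|^2+P|x_T|^2\ \leq\ P_k|x_k|^2+\sum_{t=k+1}^{T}P_t|w_t|^2 .
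\end{equation}
\end{prop}

\begin{proof}
Let $g=(1+\delta)\gamma^2$, so that $P=(1+\delta)g$, and take a controller $\bR$ with squared gain at most $g$. To \emph{start $\bR$ at time $k$} means to feed it $(x_k,w_{k+1},\dots)$. By causality and time invariance of the plant, for all $m\geq k$,
\begin{equation}\label{eq:run}
\sum_{t=k}^{m}|z_t|^2\leq g\Big(|x_k|^2+\sum_{t=k+1}^{m}|w_t|^2\Big).
\end{equation}
Since $P\geq1$ and $|x_T|\leq|z_T|$, running $\bR$ to the end gives
\begin{equation}\label{eq:run2}
J_k\leq Pg\Big(|x_k|^2+\sum_{t=k+1}^{T}|w_t|^2\Big).
\end{equation}
This proves~\eqref{eq:restart} for $k>M$.

For $k\leq M$, set $E=|x_k|^2+\sum_{t=k+1}^{M}|w_t|^2$ and $E'=\sum_{t=M+1}^{T}|w_t|^2$. We must show $J_k\leq PE+P^2E'$. Start $\bR$ at time $k$, and start it afresh at the first time $m\in(M,T]$ with $|x_m|^2\leq\delta E/P$, if there is one.

If such an $m$ exists, use~\eqref{eq:run} before $m$ and~\eqref{eq:run2} from $m$ on. This gives $J_k\leq gE+\delta gE+PgE'\leq PE+P^2E'$.

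Otherwise~\eqref{eq:run} yields
\[
\frac{PE}{\delta}\leq\frac{S\delta E}{P}\leq\sum_{t=M+1}^{T}|x_t|^2\leq g(E+E'),
\]
hence $E\leq\delta E'$. Then~\eqref{eq:run2} gives $J_k\leq Pg(1+\delta)E'=P^2E'$.
\end{proof}

The window length $S$ does not depend on $T$. The next theorem shows that essentially the same guarantee can be met by local feedback and repeated indefinitely.

\begin{theorem}\label{thm:upper}
Let $\fG$ satisfy Assumption~\ref{ass:graph}, and let $L,\gamma\geq1$ and $\varepsilon>0$. There is an integer $S=S(\gamma,\varepsilon)$, and for each integer $T>S$ an integer $r=r(\fG,L,\gamma,\varepsilon,T)$, with the following property. Every network on a graph of $\fG$ that satisfies Assumption~\ref{ass:plant} and has $\gamma_{\mathrm c}\leq\gamma$ admits $r$-hop maps $K_0,\dots,K_{T-1}$ such that, for every phase $\tau\in\{0,\dots,T-1\}$, the feedback
\begin{equation}\label{eq:feedback}
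u_t=K_{k(t)}(x_t),\qquad k(t)=(t+\tau)\bmod T,
\end{equation}
gives, for all $\bw\in l_2$,
\begin{equation}\label{eq:weighted}
\|\bz\|^2\leq(1+\varepsilon)\sum_{t\geq0}q_{k(t)}|w_t|^2,\qquad
q_k=\begin{cases}\gamma^2,&1\leq k\leq T-S,\\ \gamma^4,&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

The proof is given in the Appendix.

\subsection{Consequences}
\begin{cor}[Square law]\label{cor:square}
If $\fG$ satisfies Assumption~\ref{ass:graph} and contains arbitrarily large graphs, then for all $\gamma\geq4$,
\[
\frac{(\gamma-2)^2}{28}\ \leq\ \Gamma_\fG(\gamma)\ \leq\ \gamma^2 .
\]
\end{cor}

\begin{proof}
The degrees are bounded, so the diameters are unbounded. Theorem~\ref{thm:lower} therefore gives the lower bound for $L=\gamma$ and every $r$. For the upper bound, \eqref{eq:feedback} has speed $r$ by Remark~\ref{rem:speed} and gain at most $\sqrt{1+\varepsilon}\,\gamma^2$ by~\eqref{eq:weighted}, and $\varepsilon$ is arbitrary.
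\end{proof}

The loss disappears in each of the following three situations.

\begin{cor}\label{cor:noloss}
In the setting of Theorem~\ref{thm:upper}, take $T>S$ with $T\geq\gamma^2S/\varepsilon$.
\begin{enumerate}[(a)]
\item If $\tau$ is uniformly random, then $\mathbb{E}\|\bz\|^2\leq(1+\varepsilon)^2\gamma^2\|\bw\|^2$ for every fixed $\bw\in l_2$.
\item If $f$ is linear and $|h|^2$ is convex, then $\gamma_r\leq(1+\varepsilon)\gamma$.
\item If $\tau=1$ and $w_t=0$ for $t\geq T-S$, then $\|\bz\|\leq(1+\varepsilon)\gamma\|\bw\|$.
\end{enumerate}
\end{cor}

\begin{proof}
The mean of $q_k$ is at most $\gamma^2(1+\gamma^2S/T)\leq(1+\varepsilon)\gamma^2$, which gives (a). For (b), let $\bR_\tau$ be the closed-loop map $\bw\mapsto\bu$ of~\eqref{eq:feedback}. The controller $\frac1T\sum_\tau\bR_\tau$ has speed $r$. By linearity its state and input are the averages of the $T$ original ones, so (a) and Jensen's inequality apply. Item (c) follows directly from~\eqref{eq:weighted}.
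\end{proof}

\begin{rem}
In (a) the nodes share one random integer, drawn before operation, whose range does not depend on the network size. The disturbance must not depend on it. Randomization therefore does not restore the worst-case stability margin, since Corollary~\ref{cor:robust} applies to each phase.
\end{rem}

\begin{rem}
Theorem~\ref{thm:upper} is an existence result. The maps $K_k$ are designed from the full model and may be discontinuous, and the radius produced by the proof is large. We make no claim that they can be found by gradient descent.
\end{rem}

\section{The example}\label{sec:example}
Two signals, injected by the disturbance, travel from the ends of a chain toward its middle. The controller must accompany each with an input of constant sign, and the two signs must satisfy a relation when they meet. A distributed controller has to choose these signs before it knows both signals. It can correct a wrong choice later at a penalty. If the signals double at every step, however, the penalty never becomes small relative to the energy injected so far.

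\subsection{The plant}
For real arguments define
\[
y\boxtimes y'=\sgn(yy')\min\{|y|,|y'|\},\qquad
\varphi(\alpha,\beta)=\big(|\alpha|-(\beta\sgn\alpha)_+\big)_+ ,
\]
and let $\chi(y,y')=-1$ if both arguments are negative and $\chi(y,y')=1$ otherwise. The functions $y\boxtimes y'$ and $\chi(y,y')\min\{|y|,|y'|\}$ are continuous and equal $\pm\min\{|y|,|y'|\}$ on each quadrant. Hence they are $1$-Lipschitz for the maximum norm. The function $\varphi$ is $1$-Lipschitz in each argument, and
\begin{equation}\label{eq:phi}
0\leq\varphi(\alpha,\beta)\leq|\alpha|,\qquad\varphi(\alpha,\alpha)=0,\qquad\varphi(\alpha,\beta)=|\alpha|\ \text{ if }\alpha\beta\leq0 .
\end{equation}

Let $\Lambda=\gamma/2-1\geq1$. Label the nodes of a shortest path of length $2n$ by $-n,\dots,n$. For $0<|i|<n$, let $i'=i+\sgn i$ be the outer neighbor of $i$. Every node has the state $(a,b,c,s,p)\in\mathbb{R}^5$, a scalar input, and the dynamics
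\begin{equation}\label{eq:example}
f^{[i]}=\Big(0,\ \ \Lambda a^{[i]},\ \ b^{[i]},\ \ u^{[i]},\ \ \Lambda\varphi\big(\alpha^{[i]},\beta^{[i]}\big)\Big),
\end{equation}
where
\begin{align*}
\alpha^{[i]}&=\big(b^{[i]}\boxtimes c^{[i']}\big)_+, & \beta^{[i]}&=u^{[i]}\boxtimes s^{[i']} &&(0<|i|<n),\\
\alpha^{[0]}&=\chi\big(c^{[-1]},c^{[1]}\big)\min\big\{|c^{[-1]}|,|c^{[1]}|\big\}, & \beta^{[0]}&=s^{[-1]}\boxtimes s^{[1]},
\end{align*}
and $\alpha^{[i]}=\beta^{[i]}=0$ at all other nodes. Thus $b$ is an amplified disturbance, $c$ and $s$ store the previous values of $b$ and $u$, and $p$ is a penalty. We denote the five components of $\bw$ by $\bw^a,\bw^b,\bw^c,\bw^s,\bw^p$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Each scalar variable enters at most one of the functions $\alpha^{[i]},\beta^{[i]}$. Hence $f$ has Lipschitz constant at most $\sqrt{2\Lambda^2+1}\leq\gamma$, and Assumption~\ref{ass:plant} holds.

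\emph{(a)} The dependence among the states is acyclic, with longest chain $a\to b\to c\to p$, which gives the finite memory. We have $\|\mathbf{b}\|\leq(\Lambda+1)\|\bw\|$ and $\|\boldsymbol{\alpha}\|\leq\|\mathbf{c}\|\leq(\Lambda+2)\|\bw\|$. For $\bu=0$, \eqref{eq:phi} and~\eqref{eq:example} give
\[
\|\bz\|\leq\big(1+\Lambda+(\Lambda+1)+\Lambda(\Lambda+2)\big)\|\bw\|\leq(\Lambda+2)^2\|\bw\|=\tfrac14(\gamma+2)^2\|\bw\| .
\]

\emph{(b)} Set $u_t^{[i]}=\sigma_t^{[i]}|b_t^{[i]}|$ for $1\leq|i|\leq n$, and $u_t^{[i]}=0$ elsewhere. The signs $\sigma_t^{[i]}\in\{\pm1\}$ are chosen to maintain
\begin{equation}\label{eq:invariant}
\sigma_t^{[-i]}\sigma_t^{[i]}=\chi\big(b_t^{[-i]},b_t^{[i]}\big),\qquad1\leq i\leq n .
\end{equation}
Call a node $i$ with $0<|i|<n$ \emph{bound} at time $t\geq1$ if $b_t^{[i]}b_{t-1}^{[i']}>0$. A bound node takes $\sigma_t^{[i]}=\sigma_{t-1}^{[i']}$. If both $i$ and $-i$ are bound, \eqref{eq:invariant} is inherited from the pair $\pm i'$ at time $t-1$. Otherwise at least one of the two signs is free, and we choose the free signs so that~\eqref{eq:invariant} holds.

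Evaluate $\alpha_t,\beta_t$ with $c_t,s_t$ replaced by their nominal values $b_{t-1},u_{t-1}$, taken to be zero at $t=0$. At a bound node, $\beta=\alpha$. At node $0$, $\beta=\alpha$ by~\eqref{eq:invariant}. At every other node, $\alpha=0$. All nominal penalties therefore vanish. The true $c_t,s_t$ differ from the nominal values by $w_t^c,w_t^s$, so
\[
\sum_i\varphi\big(\alpha_t^{[i]},\beta_t^{[i]}\big)^2\leq2\big(|w_t^c|^2+|w_t^s|^2\big).
\]
Each of $\|\Lambda\mathbf{a}\|^2$, $\|\mathbf{b}\|^2$ and $\|\bu\|^2$ is at most $(\Lambda^2+1)(\|\bw^a\|^2+\|\bw^b\|^2)$. Consequently
\[
\|\bz-(\bw,0)\|^2\leq\|\Lambda\mathbf{a}\|^2+\|\mathbf{b}\|^2+2\|\bu\|^2+2\Lambda^2\big(\|\bw^c\|^2+\|\bw^s\|^2\big)\leq4(\Lambda^2+1)\|\bw\|^2 .
\]
The gain is at most $1+2\sqrt{\Lambda^2+1}\leq2\Lambda+2=\gamma$.

\emph{(c)} Fix a controller of speed $r<n$ and an amplitude $\rho>0$. For signs $\theta_-,\theta_+\in\{\pm1\}$, consider the following disturbance. For $k=1,\dots,n$, the component $w^a$ equals $\theta_\pm2^k\rho$ at node $\pm(n+1-k)$ and time $k-1$. All other entries are zero. Then
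\[
b_k^{[\pm(n+1-k)]}=\theta_\pm\Lambda2^k\rho,\qquad\text{and we write}\qquad v_k^\pm=u_k^{[\pm(n+1-k)]}.
\]

By~\eqref{eq:speed}, $v_1^+$ depends only on $w_0$ within distance $2r<2n$ of node $n$ and on $w_1$ within distance $r<2n-1$. It is therefore a function of $\theta_+$ alone. Likewise $v_1^-$ is a function of $\theta_-$ alone. Over the four pairs $(\theta_-,\theta_+)$, the product of the numbers $\sgn v_1^-\,\sgn v_1^+$ is thus $1$, while the product of the numbers $\chi(\theta_-,\theta_+)$ is $-1$. Hence we can fix a pair with
\begin{equation}\label{eq:lose}
\sgn v_1^-\,\sgn v_1^+=-\chi(\theta_-,\theta_+).
\end{equation}

We claim that for some $k\in\{2,\dots,n+1\}$ and some node $i$,
\begin{equation}\label{eq:penalty}
p_{k+1}^{[i]}=\Lambda^22^{k-1}\rho .
\end{equation}
Suppose first that $v_k^\pm v_{k-1}^\pm\leq0$ on one side for some $2\leq k\leq n$. At the corresponding node $i=\pm(n+1-k)$ we have $\alpha_k^{[i]}=\Lambda2^{k-1}\rho$ and $\beta_k^{[i]}=v_k^\pm\boxtimes v_{k-1}^\pm\leq0$. Then~\eqref{eq:phi} gives~\eqref{eq:penalty}.

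Otherwise $v_n^\pm$ has the sign of $v_1^\pm$ on both sides. At time $k=n+1$ we have $\alpha_k^{[0]}=\chi(\theta_-,\theta_+)\Lambda2^n\rho$, and $\beta_k^{[0]}=v_n^-\boxtimes v_n^+$ has the opposite sign by~\eqref{eq:lose}. Again~\eqref{eq:penalty} holds.

Now set the disturbance to zero after time $k$. By causality, \eqref{eq:penalty} remains true, and
\[
\|\bw\|^2\leq2\rho^2\sum_{j=1}^{k+1}4^j\leq\frac{128}{3}\,4^{k-1}\rho^2\leq\big(7\cdot2^{k-1}\rho\big)^2 .
\]
Hence
\begin{equation}\label{eq:attack}
\|\bz\|\geq p_{k+1}^{[i]}\geq\frac{\Lambda^2}{7}\|\bw\|=\frac{(\gamma-2)^2}{28}\|\bw\| .
\end{equation}
This completes the proof.\hfill$\blacksquare$

\begin{rem}
Since $\rho$ is arbitrary, allowing a bias term in the definition of gain does not affect (c). Nor is the lack of smoothness essential. View each penalty $\psi=\varphi(\alpha^{[i]},\beta^{[i]})$ as a $\sqrt2$-Lipschitz function of four variables. Replace it by the convolution of $(\psi-1)_+$ with a smooth probability density supported in the ball of radius $1/2$. The result lies between $(\psi-2)_+$ and $\psi$. So (a) and (b) persist, and (c) follows by letting $\rho\to\infty$. The plant is then $C^\infty$ and linear near the origin.
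\end{rem}

\begin{rem}
Growth of the disturbance is what makes the bound independent of $r$. The same argument with constant amplitude, started at the nodes $\pm(r+1)$, gives $\|\bz\|\geq\Lambda^2\|\bw\|/\sqrt{2r+2}$.
\end{rem}

\subsection{Proof of Corollary~\ref{cor:robust}}
The first claim is the small-gain theorem. On every finite horizon, $\|\bw\|\leq\delta\gamma\|\bw\|+\|\mathbf{e}\|$, so $\bw$ and $\bz$ lie in $l_2$.

For the second claim we argue as in converse small-gain theorems~\cite{shamma}. Launch the truncated disturbance of part (c), with $\rho=1$, every $n+3$ steps, choosing its signs and its length anew each time. The argument of (c) still applies, because the past is fixed and the quantities it uses are generated after the launch. Let $\bw$ and $\bx$ be the resulting sequences, and let $E_m$ be the energy of the $m$-th disturbance block. Then $8\leq E_m\leq4^{n+1}$. By~\eqref{eq:attack}, the state energy during that block is at least $E_m/\delta^2$. In particular $\bx\notin l_2$.

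Let $\mathbf{e}$ consist of the first $m_0=4^n$ blocks of $\bw$, and let $\mathbf{d}=\bw-\mathbf{e}$. Every $E_m$ is at most $E_1+\dots+E_{m_0}$. Hence, for $t$ in a block $m>m_0$,
\[
\sum_{k\leq t}|d_k|^2\leq E_{m_0+1}+\dots+E_m\leq E_1+\dots+E_{m-1}\leq\delta^2\sum_{k<t}|x_k|^2 .
\]
For earlier $t$ the left side is zero. Define $\mathbf{\Delta}(\boldsymbol{\xi})_t=d_t$ if $\xi_k=x_k$ for all $k<t$, and $\mathbf{\Delta}(\boldsymbol{\xi})_t=0$ otherwise. This operator is strictly causal, has gain at most $\delta$, and reproduces $\bx$ in closed loop.\hfill$\blacksquare$

\section{Conclusions}
For the networks of Assumption~\ref{ass:plant}, on classes of arbitrarily large graphs satisfying Assumption~\ref{ass:graph}, deterministic control at a size-independent speed turns a centralized gain $\gamma$ into a worst-case gain of order $\gamma^2$. The loss already occurs for stable finite-memory chains, and it is caused by the information structure rather than by any parametrization. A shared random phase removes it in mean square against disturbances that are independent of the phase. Open questions include the best constant in Corollary~\ref{cor:square}, whether the loss occurs when all subsystems are identical, and the case of output feedback.

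\appendix
\section{Proof of Theorem~\ref{thm:upper}}
The value functions of the game behind Proposition~\ref{prop:restart} nearly split as sums over distant parts of the state. The nodes can therefore group the current state into small distant clusters and optimize each cluster alone. We first construct the clusters, then prove the splitting, and then apply dynamic programming.

\subsection{Local clustering}
The following lemma is a local version of the greedy sparsification in~\cite{bnsww}.

\begin{lemma}\label{lem:cluster}
Let $\fG$ satisfy Assumption~\ref{ass:graph}, let $W\geq1$ be an integer and let $\eta\in(0,1)$. There are $D$ and $r_0$ such that each $\cG\in\fG$ admits a rule assigning to all weights $\mu$ a family of \emph{clusters} with these properties. The clusters have diameter at most $D$, mutual distances greater than $W$, and total weight at least $(1-\eta)\mu(\cV)$. Whether a node $i$ lies in a cluster, and in which one, is determined by $\mu$ on $\cB(i,r_0)$.
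\end{lemma}

\begin{proof}
Let $m$ bound the size of all balls of radius $W$, and take $D$ from Assumption~\ref{ass:graph} for the tolerance $\eta/(16m^2)$. A \emph{candidate} is a connected set $F$ with at most $D$ nodes. Put $\partial F=\{i\notin F:\dist(i,F)\leq W\}$. We maintain an active set $\cA$, initially $\cV$. To \emph{examine} $F$ is to test whether
\begin{equation}\label{eq:test}
\mu(\cA\cap\partial F)\leq\tfrac{\eta}{2}\,\mu(\cA\cap F)
\end{equation}
and, if so, to declare $\cA\cap F$ a cluster (when nonempty) and remove $F\cup\partial F$ from $\cA$. The clusters have the required diameters and distances. The weight removed without entering a cluster is at most $\frac\eta2\mu(\cV)$.

A \emph{pass} examines every candidate once. We claim that it removes at least a quarter of the active weight. Let $\nu$ be the restriction of $\mu$ to $\cA$ at the start of the pass. Apply Assumption~\ref{ass:graph} to the weights $j\mapsto\nu(\cB(j,W))$, whose total is at most $m\nu(\cV)$. We obtain a set $Y$ whose $W$-neighborhood has $\nu$-weight at most $\eta\nu(\cV)/(16m)$, and such that the components $F$ of $\cG-Y$ are candidates.

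Each $\partial F$ lies in that neighborhood, and each node lies in at most $m$ of these sets. So $\sum_F\nu(\partial F)\leq\eta\nu(\cV)/16$. The components with $\nu(\partial F)>\frac\eta4\nu(F)$ thus weigh at most $\nu(\cV)/4$ in total. Since $\nu(Y)\leq\nu(\cV)/16$, the other components weigh at least $\nu(\cV)/2$. When one of the latter is examined, either it has already lost half of its $\nu$-weight, or it satisfies~\eqref{eq:test} and is removed. This proves the claim. After $\lceil\log_{4/3}(2/\eta)\rceil$ passes, the active weight is at most $\frac\eta2\mu(\cV)$, and we stop.

It remains to fix the order of examination. By the degree bound, the candidates can be colored with a bounded number of colors, independently of $\mu$, so that candidates of equal color are more than $2W$ apart. Examine them color by color. Examinations of one color do not interact, and together they form a $(D+2W)$-hop update. The total number of updates is bounded in terms of $\fG$, $W$ and $\eta$, which gives $r_0$.
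\end{proof}

\subsection{Almost additive functions}
A finite family $(y_l)$ of stacked vectors is \emph{$W$-separated} if the supports have mutual distances greater than $W\geq0$. A real function $\Phi$ with $\Phi(0)=0$ is \emph{almost additive}, with data $(C,\omega)$, if $\omega(W)\to0$ as $W\to\infty$ and
\begin{align}
|\Phi(y)-\Phi(y')|&\leq C(|y|+|y'|)\,|y-y'| &&\text{for all }y,y',\label{eq:A1}\\
\Big|\Phi\Big(\sum_ly_l\Big)-\sum_l\Phi(y_l)\Big|&\leq\omega(W)\sum_l|y_l|^2 &&\text{for all $W$-separated }(y_l).\label{eq:A2}
\end{align}
A pair $(y,v)$ is regarded as one stacked vector.

Linear combinations of almost additive functions are almost additive. So are their compositions with $f$ or $h$. Indeed, let $(y_l)$ be $W$-separated with $W\geq2$. Each $\cN_i$ meets at most one of the supports. Hence $f(\sum_ly_l)=\sum_lf(y_l)$, and the family $(f(y_l))$ is $(W-2)$-separated, so~\eqref{eq:A2} holds for $\Phi\circ f$ with $L^2\omega(W-2)$. Inequality~\eqref{eq:A1} holds with $L^2C$, and it implies~\eqref{eq:A2} with $2L^2C$ for $W<2$. The same argument applies to $h$.

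\begin{lemma}\label{lem:min}
Let $\Phi(y,v)$ be almost additive with data $(C,\omega)$, and suppose that $\Phi(y,v)\geq\lambda|v|^2-C|y|^2$ with $\lambda>0$. Put $\Psi(y)=\min_v\Phi(y,v)$.
\begin{enumerate}[(a)]
\item $\Psi$ is almost additive, with data depending only on $(C,\omega,\lambda)$.
\item Let $\fG$ satisfy Assumption~\ref{ass:graph}, let $\cG\in\fG$ and let $\delta>0$. There is an $r$-hop map $K$, with $r$ depending only on $(\fG,C,\omega,\lambda,\delta)$, such that $\Phi(y,K(y))\leq\Psi(y)+\delta|y|^2$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over any subspace of vectors $v$, the minimum of $\Phi(y,\cdot)$ is attained. Comparison with $\Phi(y,0)\leq C|y|^2$ shows that every minimizer satisfies $|v|\leq B|y|$, where $B=\sqrt{2C/\lambda}$. Hence $\Psi(0)=0$. Using the minimizer at $y$ as a competitor at $y'$, and vice versa, shows that $\Psi$ satisfies~\eqref{eq:A1} with constant $C(1+2B)$.

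Let $\Psi_W(y)$ be the minimum over those $v$ supported within distance $W$ of $\supp y$, and fix a minimizer $v_W(y)$. Below, $o(1)$ denotes a bound that depends only on $(W,C,\omega,\lambda)$ and tends to zero as $W\to\infty$.

\emph{Step 1: $\Psi(y)\leq\Psi_W(y)\leq\Psi(y)+o(1)|y|^2$.} Let $v$ be an unrestricted minimizer and $m=\lfloor\sqrt W\rfloor$. One of the $m$ shells
\[
\{i:(j-1)m<\dist(i,\supp y)\leq jm\},\qquad j=1,\dots,m,
\]
carries at most $|v|^2/m$ of the energy of $v$. Let $v_{\rm in}$ and $v_{\rm out}$ be the parts of $v$ on the inner and outer sides of that shell. The pairs $(y,v_{\rm in})$ and $(0,v_{\rm out})$ are $m$-separated. By~\eqref{eq:A1} and then~\eqref{eq:A2},
\[
\Psi(y)\geq\Phi(y,v_{\rm in}+v_{\rm out})-o(1)|y|^2\geq\Phi(y,v_{\rm in})+\Phi(0,v_{\rm out})-o(1)|y|^2 .
\]
Since $\Phi(y,v_{\rm in})\geq\Psi_W(y)$ and $\Phi(0,v_{\rm out})\geq0$, the claim follows.

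\emph{Step 2: splitting.} Let $y=\sum_ly_l$, where $(y_l)$ is $3W$-separated, and put $\bar v=\sum_lv_W(y_l)$. The pairs $(y_l,v_W(y_l))$ are $W$-separated, so $|\bar v|\leq B|y|$ and
\[
\Psi_W(y)\leq\Phi(y,\bar v)\leq\sum_l\Psi_W(y_l)+o(1)|y|^2 .
\]
Conversely, $v_W(y)=\sum_lv_l$ with $v_l$ supported within distance $W$ of $\supp y_l$. The pairs $(y_l,v_l)$ are also $W$-separated, so
\[
\sum_l\Psi_W(y_l)\leq\sum_l\Phi(y_l,v_l)\leq\Psi_W(y)+o(1)|y|^2 .
\]
Together with Step~1, applied to $y$ and to each $y_l$, this gives
\begin{equation}\label{eq:split}
\Big|\Psi(y)-\sum_l\Psi(y_l)\Big|\leq o(1)|y|^2,\qquad\Phi(y,\bar v)\leq\Psi(y)+o(1)|y|^2 .
\end{equation}
The first inequality proves (a).

\emph{Step 3: the local map.} Given any $y$, apply Lemma~\ref{lem:cluster} with separation $3W$ and tolerance $\eta$ to the weights $\mu(i)=|y^{[i]}|^2$. Let $y_l$ be the restrictions of $y$ to the clusters, and define $K(y)=\sum_lv_W(y_l)$. This map is $(W+D+r_0)$-hop. The vector $y'=\sum_ly_l$ satisfies $|y'|\leq|y|$ and $|y-y'|\leq\sqrt\eta\,|y|$. Apply~\eqref{eq:split} to $y'$, and then~\eqref{eq:A1} for $\Phi$ and $\Psi$, to obtain
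\[
\Phi(y,K(y))\leq\Psi(y)+\big(o(1)+4C(1+2B)\sqrt\eta\big)|y|^2 .
\]
Taking $W$ large and $\eta$ small proves (b).
\end{proof}

\subsection{Dynamic programming}
Choose $\delta\in(0,1)$ with $(1+\delta)^5/(1-\delta)\leq1+\varepsilon$. Take $P$ and $S$ from~\eqref{eq:const}, define $P_k$ as there, and let $\pi_k=(1+\delta)P_k$. Set $V_T(x)=P|x|^2$ and, for $k=T-1,\dots,0$,
\begin{align*}
U_{k+1}(y)&=\max_\xi\big[V_{k+1}(\xi)-\pi_{k+1}|\xi-y|^2\big],\\
Q_k(x,u)&=|h(x,u)|^2+U_{k+1}(f(x,u)),\qquad V_k(x)=\min_uQ_k(x,u).
\end{align*}
We prove by backward induction that these functions are well defined and almost additive, with data depending only on $(L,\gamma,\delta,T)$, and that
\begin{equation}\label{eq:Vbound}
0\leq V_k(x)\leq P_k|x|^2 .
\end{equation}

This is clear for $V_T$. Suppose that it holds at all stages after $k$. The function $\pi_{k+1}|\xi-y|^2-V_{k+1}(\xi)$ is almost additive in $(y,\xi)$. Because $\pi_{k+1}=(1+\delta)P_{k+1}$, it satisfies the lower bound required in Lemma~\ref{lem:min}, after enlarging $C$. Hence $U_{k+1}$ is almost additive, and $U_{k+1}\geq V_{k+1}\geq0$. It follows that $Q_k$ is almost additive and $Q_k(x,u)\geq|u|^2$. By Lemma~\ref{lem:min} again, $V_k$ is almost additive and nonnegative.

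For the upper bound in~\eqref{eq:Vbound}, play the strategy of Proposition~\ref{prop:restart} from $x_k=x$. Let the disturbance choose each $x_{t+1}$ as a maximizer in $U_{t+1}(f(x_t,u_t))$. Then, for $k\leq t<T$,
\[
V_t(x_t)\leq Q_t(x_t,u_t)=|z_t|^2+V_{t+1}(x_{t+1})-\pi_{t+1}|w_{t+1}|^2 .
\]
Summing and using~\eqref{eq:restart} gives $V_k(x)\leq J_k-\sum_{t=k+1}^T\pi_t|w_t|^2\leq P_k|x|^2$. This completes the induction. In particular, $V_0\leq V_T$.

Lemma~\ref{lem:min}(b) now provides $r$-hop maps $K_k$, with $r$ depending only on $(\fG,L,\gamma,\varepsilon,T)$, such that $Q_k(x,K_k(x))\leq V_k(x)+\delta|x|^2$. Apply the feedback~\eqref{eq:feedback}. Since $|x_t|\leq|z_t|$, every disturbance gives
\[
(1-\delta)|z_t|^2\leq V_{k(t)}(x_t)-V_{k(t)+1}(x_{t+1})+\pi_{k(t)+1}|w_{t+1}|^2 .
\]
Because $V_0\leq V_T$, we have $V_{k(t)+1}\geq V_{k(t+1)}$ for all $t$, so these inequalities telescope. Finally,
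\[
V_{k(0)}(x_0)\leq P_{k(0)}|w_0|^2\leq(1+\delta)^5q_{k(0)}|w_0|^2,\qquad\pi_{k(t)+1}\leq(1+\delta)^5q_{k(t+1)} .
\]
Hence $(1-\delta)\|\bz\|^2\leq(1+\delta)^5\sum_tq_{k(t)}|w_t|^2$, which implies~\eqref{eq:weighted}.\hfill$\blacksquare$

\end{document}
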